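\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\Zi}{\mathbb{Z}[\mathrm{i}]}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Refining Well-Conditioned Non-Hermitian Eigendecompositions of Low-Precision Matrices without Full High-Precision Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
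Iterative refinement brings an approximate eigendecomposition of an $n\times n$ matrix to $b$ bits by matrix products in the target precision. This takes $\Ot(n^\omega b)$ bit operations, where $2<\omega\le3$ is the exponent of the multiplication algorithm in use. This paper shows that less work suffices when the matrix itself is stored in a lower precision. Let the entries be $\Oh(a)$-bit fixed-point numbers, with $a\ge\log_2n$. Suppose that an approximate block diagonalization is given, with blocks of order at most $r$, with factors and inverse block separation bounded by $2^a$, and with error at most $2^{-Ca}$ for an absolute constant $C$. A deterministic algorithm refines it to forward error $2^{-b}$, for any $b\ge a$, in
\[
\Ot\bigl(r^{\omega-1}n^\omega a^{\omega-2}b^{3-\omega}+r^4n^2b\bigr)
\]
bit operations. The eigenvalues inside a block may be arbitrarily close, multiple or defective. For bounded $r$ and $k\le n$, a result in $k$-fold precision thus costs $k^{3-\omega}$ working-precision matrix products instead of $k$, up to logarithmic factors. With classical multiplication, only logarithmic factors depend on $k$ in this range. For $k\ge n$ the cost is quasi-linear in the size of the output. The method recovers exact block Krylov sequences from the current approximation by rounding and uses them to perform Terao's left-right update in compressed form. The bounds are asymptotic, and no implementation is reported.
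\end{abstract}

\section{Introduction}\label{sec:intro}

Iterative refinement is usually applied to a matrix stored in a working precision of $a$ bits, and its purpose is to deliver eigenvalues and eigenvectors with $b=ka$ bits. Existing methods for the full dense eigenproblem reduce this task to matrix products in the target precision. By the best known methods, one such product costs about $k$ products in the working precision. This paper asks whether $k$-fold accuracy really requires $k$ times the work. For well-conditioned problems the answer is no.

Newton-type corrections for single eigenpairs and for invariant subspaces are classical \cite{DMW83,Demmel87}. Ogita and Aishima refine all eigenpairs of a symmetric matrix at once by a few matrix products per step \cite{OA18,OA19}. For non-Hermitian matrices, simultaneous iterations were given by van der Hoeven and Mourrain \cite{HM17}, who also treat clusters, and by Kenmoe et al.\ \cite{KKSZ}. Bujanovi\'c, Kressner and Schr\"oder refine the Schur form and report that almost all the work lies in the high-precision products \cite{BKS}. Our starting point is the $W$-method of Terao \cite{Terao}. It corrects left and right eigenvectors together, needs no inverse, and has a local second-order estimate for simple eigenvalues. Much effort has gone into making the high-precision products fast \cite{OOOR12,OUI25,Johansson}. Even with quasi-linear arithmetic and a precision that doubles from step to step, an iteration built on these products costs $\Ot(n^\omega b)$ bit operations.

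Solvers that start from scratch do not go below this bound. Banks, Garza-Vargas, Kulkarni and Srivastava \cite{BGKS} diagonalize any matrix with backward error $2^{-b}$ in $n^\omega(b+\log n)^{\Oh(1)}$ bit operations. Colbrook \cite{Colbrook} computes a Schur form with $\Ot(n^3b^2)$ operations on $\Oh(b+\log n)$-bit numbers. Dey, Kannan, Ryder and Srivastava \cite{DKRS} separate the input length from the output accuracy and obtain the Jordan form of any integer matrix in expected time $\Ot(n^{\omega+3}a+n^4a^2+n^\omega b)$. For simple eigenvalues and extremely large $b$, one can do better by evaluating an exact column of the adjugate of $zI-A$ at the eigenvalues. That column typically has about $n^3a$ bits, so this route cannot compete with fast multiplication at moderate precision.

Two difficulties stand in the way of a cheaper refinement step. The residual of a rounded eigenvector matrix has no evident structure, so projecting it onto the left eigenvectors is a full product of long numbers. Applying the correction is a second product of the same kind. We remove both by first moving to a nearby approximation that is an exact linear combination of block Krylov vectors of $A$. These vectors have few bits because $A$ has few bits. They can therefore be recovered without error by rounding their approximate spectral expansions. The more accurate the current approximation is, the longer the recoverable sequence is, and the fewer starting vectors are needed.

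The trade between block size and Krylov depth comes from exact linear algebra \cite{Coppersmith94,KV04} and was used numerically by Peng and Vempala \cite{PV21}. Villard's recent determinant algorithm \cite{Villard} repeatedly halves the block size while extending the sequence, and our block sizes follow a similar geometric schedule. The reduction of structured products to polynomial matrix products follows Bostan, Jeannerod and Schost \cite{BJS08}. Savings of a related kind are known for the exact inverse of a well-conditioned integer matrix \cite{Storjohann15} and for consecutive powers of a generic matrix over a field \cite{KS23}. What is added here is the coupling of such sequences to a refinement iteration: the approximate eigendecomposition yields the exact sequence, and the exact sequence yields a better eigendecomposition.

The results are the following. They assume the fixed-point input of Section~\ref{sec:notation} and a starting approximation with $Ca$ correct bits whose condition numbers are $2^{\Oh(a)}$.
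\begin{itemize}
\item A block diagonalization with blocks of order at most $r$ is refined to $b$ bits, deterministically and with all rounding errors included, in $\Ot(r^{\omega-1}n^\omega a^{\omega-2}b^{3-\omega}+r^4n^2b)$ bit operations (Theorem~\ref{thm:main}). For bounded $r$, this improves on $\Ot(n^\omega b)$ by the factor $\min(k,n)^{\omega-2}$.
\item For simple separated eigenvalues and $k\le n$, classical multiplication needs $\Oh(n^3\log 2k)$ operations on $\Oh(a)$-bit numbers, plus work quasi-linear in the output size (Corollary~\ref{cor:words}).
\item Nothing is assumed about the spectrum inside a block. Tight, multiple and defective clusters are covered by the same iteration, and a diagonalization with backward error $2^{-b}$ follows at an extra cost of $r^{\Oh(1)}\Ot(n^2b)$ (Corollary~\ref{cor:cluster}).
\end{itemize}

Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:updates} defines the refinement step and proves its accuracy, and Section~\ref{sec:impl} bounds its cost. Section~\ref{sec:total} gives the main theorem and its consequences. Section~\ref{sec:conclusion} states what remains open.

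\section{Problem setting and notation}\label{sec:notation}

The norm $\|\cdot\|$ is the Frobenius norm. Throughout, $a$ is a positive integer and
\begin{equation}\label{eq:input}
A\in 2^{-a}\,\Zi^{n\times n},\qquad \|A\|\le2^a,\qquad 2\le n\le2^a.
\end{equation}
The indices $1,\dots,n$ are partitioned into consecutive \emph{clusters}. Cluster $c$ has size $r_c$, and $r=\max_cr_c$. Block diagonal matrices $D=\diag(D_c)$ always refer to this partition, so $r=1$ is the case of an ordinary eigendecomposition. We put
\[
\sep(D):=\min_{c\ne c'}\ \min_{\|X\|=1}\|D_cX-XD_{c'}\|,
\]
with value $\infty$ if there is only one cluster. Then $\sep(D^\HH)=\sep(D)$ and $\sep(D')\ge\sep(D)-2\|D'-D\|$. Eigenvalues of different blocks are at least $\sep(D)$ apart, as one sees by taking for $X$ the outer product of a right and a left eigenvector.

A \emph{triple} $T=(V,W,D)$ consists of three $n\times n$ matrices with $D$ block diagonal. Its residual, biorthogonality error and total error are
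\[
R:=AV-VD,\qquad \Delta:=W^\HH V-I,\qquad \err(T):=\max(\|R\|,\|\Delta\|).
\]
The triple is \emph{exact} if $\err(T)=0$. In that case $A=VDW^\HH$ and $W^\HH=V^{-1}$. The distance $\|T-T'\|$ is the largest of the three distances between corresponding matrices. A triple is \emph{$\alpha$-bounded} if
\[
\|V\|,\ \|W\|,\ \|D\|,\ 1/\sep(D)\ \le\ \alpha.
\]
We call a $2^{a+3}$-bounded triple \emph{tame}, and we use the same word for a matrix $D$ satisfying the last two of these bounds. Every triple within $2^{-a-3}$ of a $2^{a+1}$-bounded triple is tame. For tame triples,
\begin{equation}\label{eq:lip}
|\err(T)-\err(T')|\le2^{\Oh(a)}\|T-T'\|.
\end{equation}

Costs are counted in bit operations, and $\Ot$ hides polylogarithmic factors in the dimension and the bit lengths. An \emph{$\Oh(p)$-bit} number is an element of $2^{-\Oh(p)}\Zi$ of modulus at most $2^{\Oh(p)}$. Entrywise rounding to the nearest point of $2^{-t}\Zi$ is denoted by $\rd_t$. We fix $\omega\in(2,3]$ that either equals $3$ or exceeds the exponent of matrix multiplication. Two $n\times n$ matrices with $\Oh(p)$-bit entries can then be multiplied exactly in $\Ot(n^\omega p)$ bit operations. Standard fast integer and polynomial arithmetic is used as in \cite{GG13}.

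The algorithm contains one large absolute integer constant $C$. All constants implied by $\Oh$ in Section~\ref{sec:updates} are absolute and independent of $C$.

\section{Updates in Krylov form}\label{sec:updates}

\subsection{Motivation}

This subsection only explains the construction and is not used in the proofs. Take $r=1$ and divide the eigenvalues into groups of size $d$. Let $u$ be the sum of the approximate eigenvectors in one group, and let $\ell_c$ be the Lagrange polynomials of its approximate eigenvalues. Then $\ell_c(A)u$ is again an approximate eigenvector, and only $\Oh(da)$ bits of accuracy are lost. If $p$ bits are correct at present, we can afford $d$ proportional to $p/a$.

After this replacement on both sides, $W^\HH V$ and $W^\HH AV$ are determined by $2d$ matrices of order about $n/d$. Moreover, the replacement is a polynomial in $A$, and a change of basis acts on it by changing the basis of $A$ and of $u$. The correction factor therefore inherits the same form, up to second-order terms, and can be applied without a full product.

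\subsection{Local estimate for the block $W$-method}

For a triple $T$, let $G=W^\HH V$ and $H=W^\HH AV$. Put $Y=H-GD=W^\HH R$, and let $Y_{\mathrm d}$ be the block diagonal part of $Y$. Define $\widetilde D$, $E$ and $F$ by
\begin{equation}\label{eq:update}
\widetilde D=D+Y_{\mathrm d},\qquad E\widetilde D-\widetilde DE=Y-Y_{\mathrm d},\qquad F^\HH=I-G-E,
\end{equation}
where the diagonal blocks of $E$ are zero. The middle equation consists of one small Sylvester equation for each ordered pair of distinct clusters. The \emph{$W$-update} of $T$ is
\[
\widetilde T=(\widetilde V,\widetilde W,\widetilde D),\qquad \widetilde V=V(I+E),\qquad \widetilde W=W(I+F).
\]
For $r=1$ this is the method of \cite{Terao}. The next proposition is the block form of the estimates in Section~3 of that paper.

\begin{proposition}[Second-order estimate for the $W$-update]\label{prop:w}
\emph{Setup.} Let $T$ be tame with $\err(T)\le\varepsilon\le2^{-C_1a}$, where $C_1$ is a sufficiently large absolute constant.

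\emph{Claim.} The $W$-update is well defined, and
\begin{gather}
\|\widetilde T-T\|\le2^{\Oh(a)}\varepsilon,\qquad \err(\widetilde T)\le2^{\Oh(a)}\varepsilon^2,\label{eq:w1}\\
\|\widetilde W^\HH V-(I-E)\|+\|\widetilde V^\HH W-(I-F)\|\le2^{\Oh(a)}\varepsilon^2.\label{eq:w2}
\end{gather}
\end{proposition}

\begin{proof}
We have $\|Y\|\le2^{a+3}\varepsilon$, so $\sep(\widetilde D)\ge2^{-a-4}$. Hence $E$ exists and is unique, and $E$ and $F^\HH=-\Delta-E$ have norm at most $2^{\Oh(a)}\varepsilon$. This gives the first bound in \eqref{eq:w1}.

Since $\|\Delta\|\le1/2$, the matrix $V$ is invertible, and $V^{-1}=(I+\Delta)^{-1}W^\HH$ has norm at most $2\|W\|$. Put $Y_\star=V^{-1}R$, so that $Y=(I+\Delta)Y_\star$. By \eqref{eq:update},
\begin{align*}
V^{-1}(A\widetilde V-\widetilde V\widetilde D)&=(D+Y_\star)(I+E)-(I+E)\widetilde D=-\Delta Y_\star+(Y_\star-Y_{\mathrm d})E,\\
\widetilde W^\HH V&=(I-\Delta-E)(I+\Delta)=I-E-(\Delta+E)\Delta,\\
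W^\HH\widetilde V&=(I+\Delta)(I+E)=I-F^\HH+\Delta E,\\
\widetilde W^\HH\widetilde V&=I-E^2-(\Delta+E)\Delta(I+E).
\end{align*}
The remaining bounds follow by taking norms.
\end{proof}

From now on $d$ is an integer with $r\le d\le n$, except in the branch of Algorithm~\ref{alg:step} that says otherwise. The symbol $\Er(\varepsilon)$ denotes a matrix of norm at most $2^{\Oh(da)}\varepsilon$.

\begin{proposition}[Approximate powers]\label{prop:powers}
\emph{Setup.} Let $T$ be tame with $\err(T)\le\varepsilon\le1/2$, and let $0\le j\le2d$.

\emph{Claim.}
\[
A^jV=VD^j+\Er(\varepsilon),\qquad W^\HH A^j=D^jW^\HH+\Er(\varepsilon),\qquad A^j=VD^jW^\HH+\Er(\varepsilon).
\]
\end{proposition}

\begin{proof}
The first relation follows from $A^jV-VD^j=\sum_{i<j}A^{j-1-i}RD^i$. As before, $\|V^{-1}\|\le2\|W\|$. The left residual is
\[
W^\HH A-DW^\HH=(W^\HH R+\Delta D-D\Delta)V^{-1},
\]
and the same telescoping sum gives the second relation. Finally,
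\[
A^j-VD^jW^\HH=-A^jV\Delta V^{-1}+(A^jV-VD^j)W^\HH.\qedhere
\]
\end{proof}

\subsection{An exact Krylov representation of the identity}

Merge consecutive clusters greedily into \emph{groups} of total size at most $d$. Two consecutive groups have total size greater than $d$, so there are at most $3n/d$ groups. Give each group $r$ columns. The total number $m$ of columns satisfies
\begin{equation}\label{eq:m}
m\le3rn/d\le3n.
\end{equation}
Let $S_c=[\,I_{r_c}\ \ 0\,]$ be of size $r_c\times r$. The $n\times m$ matrix $S$ has the block $S_c$ in position $(c,g)$ if cluster $c$ belongs to group $g$, and zero blocks elsewhere.

Let $D$ be tame, and let $\chi_c$ be the characteristic polynomial of $D_c$. For $c\in g$ define
\[
q_g=\prod_{c'\in g}\chi_{c'},\qquad u_c=(q_g/\chi_c)^{-1}\bmod\chi_c,\qquad \ell_c=u_c\,q_g/\chi_c=\sum_{j<d}\ell_{c,j}z^j.
\]
The inverse exists because different blocks have disjoint spectra. Let $L_j=L_j(D)$ be the $m\times n$ matrix with the block $\ell_{c,j}S_c^\TT$ in position $(g,c)$ if $c\in g$, and zero blocks elsewhere. Note that $L_j(D^\HH)$ is the complex conjugate $\overline L_j$.

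\begin{proposition}[Representation of the identity]\label{prop:identity}
\emph{Setup.} Let $D$ be tame.

\emph{Claim.} The coefficients of $u_c$ and $\ell_c$ and the norms $\|L_j\|$ are at most $2^{\Oh(da)}$, and
\begin{equation}\label{eq:identity}
\sum_{j<d}D^jSL_j=I.
\end{equation}
\end{proposition}

\begin{proof}
Block $(c',c)$ of the sum is zero if $c$ and $c'$ lie in different groups. Otherwise it is $\ell_c(D_{c'})S_{c'}S_c^\TT$. By the Cayley--Hamilton theorem, $\ell_c(D_{c'})$ is $I$ for $c'=c$ and $0$ for $c'\ne c$. Since $S_cS_c^\TT=I$, this proves \eqref{eq:identity}.

Put $\alpha=2^{a+3}$. The polynomial $u_c$ is the Hermite interpolant, at the roots $x_0,\dots,x_{r_c-1}$ of $\chi_c$, of $\varphi(z)=\prod_\mu(z-\mu)^{-1}$. Here $\mu$ runs through the $\nu\le d-r_c$ roots of $q_g/\chi_c$, with multiplicity. All roots have modulus at most $\alpha$, and $|x_i-\mu|\ge1/\alpha$. A divided difference of order $i$ of $(z-\mu)^{-1}$ is, up to sign, the reciprocal of a product of $i+1$ such differences. Leibniz's rule therefore expresses $\varphi[x_0,\dots,x_j]$ as a sum of at most $2^{\nu+j}$ terms, each of modulus at most $\alpha^{\nu+j}$. By Newton's interpolation formula, the moduli of the coefficients of $u_c$ sum to at most $d(2\alpha)^d(1+\alpha)^d$. The corresponding sum for $q_g/\chi_c$ is at most $(1+\alpha)^d$. The bounds follow, since $n\le2^a$.
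\end{proof}

Distances between eigenvalues of the same cluster do not occur in this proof. This is why the clusters may be arbitrarily tight or defective.

\subsection{Local estimate for the Krylov step}

Algorithm~\ref{alg:step} defines one refinement step. Its formulas are meant exactly, with two stated tolerances: one in line~\ref{ln:krylov} and one in the output. Section~\ref{sec:impl} shows how to meet them.

\begin{algorithm}[ht]
\caption{One left-right refinement step in Krylov form}\label{alg:step}
\begin{algorithmic}[1]
\Require A triple $T=(V,W,D)$ and an integer $p\ge Ca$ with $\err(T)\le2^{-p}$
\Ensure A triple $T^+$ with entries in $2^{-3p}\Zi$, within $2^{-2p}$ of the triple named in the return statement
\State $d\gets\min(n,\lfloor p/(Ca)\rfloor)$, \quad $t\gets\lfloor7p/8\rfloor$
\State \textbf{if} $d<r$ \textbf{then return} the $W$-update of $T$\label{ln:dense}
\State $U\gets\rd_t(VS)$, \quad $Z\gets\rd_t(WS)$ \Comment{groups of size at most $d$; $L_j=L_j(D)$}\label{ln:gen}
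\State For $0\le j<2d$, with the arguments of $\rd$ evaluated to within $2^{-p}$:\label{ln:krylov}
\Statex \qquad $K_j\gets\rd_{t+ja}\bigl(VD^j(W^\HH U)\bigr)$, \quad $K_j'\gets\rd_{t+ja}\bigl(W(D^\HH)^j(V^\HH Z)\bigr)$
\State $\widehat V\gets\sum_{j<d}K_jL_j$, \quad $\widehat W\gets\sum_{j<d}K_j'\overline L_j$\label{ln:hat}
\State $G\gets\sum_{i,j<d}L_i^\TT(Z^\HH K_{i+j})L_j$, \quad $H\gets\sum_{i,j<d}L_i^\TT(Z^\HH K_{i+j+1})L_j$\label{ln:gram}
\State Obtain $\widetilde D,E,F$ from $G,H,D$ by \eqref{eq:update}\label{ln:sylv}
\State $P\gets(I+F^\HH)(\widehat W^\HH U)$, \quad $P'\gets(I+E^\HH)(\widehat V^\HH Z)$\label{ln:thin}
\State $V_1\gets2\widehat V-\sum_{j<d}(\widehat V\widetilde D^jP)L_j$, \quad $W_1\gets2\widehat W-\sum_{j<d}\bigl(\widehat W(\widetilde D^\HH)^jP'\bigr)\overline L_j$\label{ln:apply}
\State \textbf{return} $(V_1,W_1,\widetilde D)$
\end{algorithmic}
\end{algorithm}

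\begin{theorem}[Accuracy of one step]\label{thm:step}
\emph{Setup.} Let $C$ be sufficiently large. Assume \eqref{eq:input}, let $p\ge Ca$, and let $T$ be $2^{a+1}$-bounded with $\err(T)\le2^{-p}$.

\emph{Claim.} Algorithm~\ref{alg:step} is well defined, and
\[
\|T^+-T\|\le2^{-p/2},\qquad \err(T^+)\le2^{-\lceil3p/2\rceil}.
\]
\end{theorem}

\begin{proof}
We have $a\le da\le p/C$. Each of the finitely many factors $2^{\Oh(da)}$ below is therefore at most $2^{p/16}$ when $C$ is large. If $d<r$, the claim follows from \eqref{eq:w1} and \eqref{eq:lip}. Assume that $d\ge r$.

\emph{The Krylov blocks are exact.} By \eqref{eq:input}, the entries of $A^jU$ lie in $2^{-t-ja}\Zi$. By Proposition~\ref{prop:powers}, the matrix that is rounded to give $K_j$ differs from $A^jU$ by at most $2^{\Oh(da)-p}$. Since $p-t\ge p/8$, this is less than $2^{-t-2da-1}$, and hence less than half the grid spacing. The same argument applies to $A^\HH$ and $Z$. Thus
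\begin{equation}\label{eq:exact}
K_j=A^jU,\qquad K_j'=(A^\HH)^jZ\qquad(0\le j<2d).
\end{equation}

\emph{The new bases are close to the old ones.} We have $U=VS+\Er(2^{-t})$. Equation \eqref{eq:exact} and Propositions~\ref{prop:powers} and~\ref{prop:identity} give
\[
\widehat V=\sum_{j<d}A^jVSL_j+\Er(2^{-t})=V\sum_{j<d}D^jSL_j+\Er(2^{-t})=V+\Er(2^{-t}).
\]
Using $(A^\HH)^jW=W(D^\HH)^j+\Er(2^{-p})$ and \eqref{eq:identity} for $D^\HH$, we get $\widehat W=W+\Er(2^{-t})$ in the same way. So $\widehat T=(\widehat V,\widehat W,D)$ is tame, and $\err(\widehat T)\le2^{\Oh(da)-t}\le2^{-C_1a}$ by \eqref{eq:lip}.

\emph{The corrections are those of the $W$-update of $\widehat T$.} By \eqref{eq:exact}, $\widehat W^\HH=\sum_{i<d}L_i^\TT Z^\HH A^i$. Line~\ref{ln:gram} therefore gives exactly $G=\widehat W^\HH\widehat V$ and $H=\widehat W^\HH A\widehat V$. Let $\widetilde T=(\widetilde V,\widetilde W,\widetilde D)$ be the $W$-update of $\widehat T$. By Proposition~\ref{prop:w},
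\begin{equation}\label{eq:tilde}
\|\widetilde T-T\|\le2^{\Oh(da)-t},\qquad \err(\widetilde T)\le2^{\Oh(da)-2t}.
\end{equation}
In particular $\widetilde T$ is tame. Line~\ref{ln:thin} gives $P=\widetilde W^\HH U$ and $P'=\widetilde V^\HH Z$.

\emph{Line~\ref{ln:apply} applies the corrections up to second order.} Apply Proposition~\ref{prop:powers} to the more accurate triple $\widetilde T$, and then \eqref{eq:w2} to $\widehat T$. This yields
\begin{align*}
\sum_{j<d}\widetilde D^jPL_j&=\widetilde W^\HH\sum_{j<d}A^jUL_j+\Er(2^{-2t})=\widetilde W^\HH\widehat V+\Er(2^{-2t})=I-E+\Er(2^{-2t}),\\
\sum_{j<d}(\widetilde D^\HH)^jP'\overline L_j&=\widetilde V^\HH\sum_{j<d}(A^\HH)^jZ\overline L_j+\Er(2^{-2t})=\widetilde V^\HH\widehat W+\Er(2^{-2t})=I-F+\Er(2^{-2t}).
\end{align*}
Hence $V_1=\widehat V(I+E)+\Er(2^{-2t})=\widetilde V+\Er(2^{-2t})$, and likewise $W_1=\widetilde W+\Er(2^{-2t})$. Including the output tolerance, $\|T^+-\widetilde T\|\le2^{\Oh(da)-2t}$. The claim now follows from \eqref{eq:tilde}, \eqref{eq:lip} and $t\ge7p/8-1$.
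\end{proof}

\begin{remark}
When $d\ge r$, Algorithm~\ref{alg:step} never reads $A$. The input triple already determines $A$ by rounding, and the information that produces new digits is the grid condition in \eqref{eq:input}.
\end{remark}

\section{Computational realization}\label{sec:impl}

The constant $C$ is now fixed. In this section $p\ge da$, all inputs have $\Oh(p)$ bits, and to \emph{compute} a quantity means to approximate it to within $2^{-\gamma p}$ for any prescribed constant $\gamma$. Results are rounded to $\Oh(p)$ bits. The matrices $L_j$ are never formed.

\subsection{Polynomial operations within a group}

The following operations are variants of fast Chinese remaindering and partial fraction summation. Sharper precision analyses of such algorithms are given in \cite{Kirrinnis98,KobelSagraloff}, but a crude one is enough here.

\begin{proposition}[Scalar kernels]\label{prop:kernels}
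\emph{Setup.} Let $D$ be tame.

\emph{Claim.} After preprocessing of total cost $\Ot(r^4np)$, each of the following can be computed for any one group $g$ in $\Ot(dp)$ bit operations.
\begin{enumerate}
\item[(a)] Given numbers $y_c$, the coefficients of $\sum_{c\in g}y_c\ell_c$.
\item[(b)] Given numbers $\kappa_0,\dots,\kappa_{d-1}$, the numbers $\sum_j\ell_{c,j}\kappa_j$ for all $c\in g$.
\item[(c)] Given, for each $c\in g$, the first $r_c$ terms of a sequence $(\sigma_{c,j})_{j\ge0}$ that satisfies the linear recurrence with characteristic polynomial $\chi_c$, the sums $\sum_{c\in g}\sigma_{c,j}$ for $0\le j<3d$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first describe the algorithms in exact arithmetic. Write $q=q_g$ and $\delta=\deg q$. Arrange the clusters of $g$ in a binary tree of depth $\Oh(\log2d)$. At each node, store the product of the polynomials $\chi_c$ below it. By Newton's iteration, also compute the expansion of its reciprocal at infinity, with as many terms as the degree of the parent, or $3d$ terms at the root. The degrees on each level sum to at most $d$. An upward pass through the tree turns polynomials $f_c$ of degree less than $r_c$ into the numerator $h$ in
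\begin{equation}\label{eq:sum}
\sum_{c\in g}f_c/\chi_c=h/q.
\end{equation}
A downward pass reduces a polynomial of degree less than $\delta$ modulo every $\chi_c$. Both passes use a bounded number of polynomial products per node.

With all $f_c=1$, the two passes give $(q/\chi_c)\bmod\chi_c$. Then $u_c$ is the solution of a linear system of order $r_c$. This completes the preprocessing.

Item (a) is \eqref{eq:sum} with $f_c=y_cu_c$. For (b), let $h$ be the polynomial part of $q\sum_{j<\delta}\kappa_jz^{-j-1}$. Then $h/q$ agrees with $\sum_{j<\delta}\kappa_jz^{-j-1}$ through the term $z^{-\delta}$. As $\deg\ell_c<\delta$, the required number is the coefficient of $z^{-1}$ in $\ell_ch/q=u_ch/\chi_c$. This is the coefficient of $z^{r_c-1}$ in $u_ch\bmod\chi_c$, and it is obtained after one downward pass. For (c), we have $\sum_j\sigma_{c,j}z^{-j-1}=f_c/\chi_c$, where $f_c$ is the polynomial part of $\chi_c\sum_{j<r_c}\sigma_{c,j}z^{-j-1}$. Apply \eqref{eq:sum} and expand $h/q$ at infinity.

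It remains to bound the precision. Every stored product is monic, has degree at most $d$, and has roots of modulus at most $2^{a+3}$. Its coefficients, and the first $\Oh(d)$ coefficients of its reciprocal, are thus at most $2^{\Oh(da)}$. Each remainder in a downward pass is a remainder of the original polynomial. With Proposition~\ref{prop:identity}, it follows that all exact intermediate quantities are at most $2^{\Oh(p)}$. The matrix of the system for $u_c$ and its inverse represent multiplication modulo $\chi_c$ by $q/\chi_c$ and by $u_c$, so their norms are also at most $2^{\Oh(p)}$.

The computation has $\Oh(\log2d)$ successive stages, and each magnifies a sufficiently small absolute error by at most $2^{\Oh(p)}$. Hence $\Oh(p\log2d)$ bits suffice. Polynomial products are formed exactly and then rounded, and the small systems are solved by the backward stable Householder method \cite[Chapter~19]{Higham02}. Each $\chi_c$ is computed exactly by the Faddeev--LeVerrier recurrence in $\Ot(r_c^5p)$ bit operations, and $\sum_cr_c^5\le r^4n$.
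\end{proof}

\subsection{Spectral expansion of a Krylov sequence}

Put
\begin{equation}\label{eq:Phi}
\Phi:=r^{\omega-1}n^\omega d^{2-\omega}p+r^4n^2p.
\end{equation}
By \eqref{eq:m}, each of the quantities
\begin{equation}\label{eq:budget}
dnm^{\omega-1}p,\qquad n^2m^{\omega-2}p,\qquad dnmp,\qquad d^2m^2p
\end{equation}
is $\Oh(\Phi)$. Cutting the factors into $m\times m$ blocks shows that the first accounts for $\Oh(d)$ matrix products with dimensions $n,m,m$, in any order. The second accounts for one product with dimensions $n,n,m$.

\begin{proposition}[Fast spectral expansion]\label{prop:expand}
\emph{Setup.} Let $D$ be tame, let $X$ be $n\times n$, and let $P$ be $n\times m$.

\emph{Claim.} The matrices $XD^jP$ for $0\le j<2d$ can be computed in $\Ot(\Phi)$ bit operations.
\end{proposition}

\begin{proof}
Put $M_i=XD^iS$ for $i<3d$ and $Q_l=L_l(D)P$ for $l<d$. Inserting \eqref{eq:identity} in front of $P$ gives
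\begin{equation}\label{eq:conv}
XD^jP=\sum_{l<d}M_{j+l}Q_l.
\end{equation}
Each entry of the $m\times m$ polynomial matrix $\sum_lQ_lz^l$ is a linear combination of the polynomials $\ell_c$ of one group. All $Q_l$ are therefore obtained from $m^2$ calls of kernel (a).

Let $X_c$ be the block column of $X$ for cluster $c$. The block column of $M_i$ for group $g$ is $\sum_{c\in g}X_cD_c^iS_c$. Each entry of $X_cD_c^iS_c$, as a sequence in $i$, satisfies the recurrence of $\chi_c$. The initial terms $X_cD_c^i$ with $i<r_c$ can be formed exactly in a total of $\Ot(r^3n^2p)$ bit operations and then rounded. All $M_i$ follow from $nm$ calls of kernel (c).

Finally, \eqref{eq:conv} is the coefficient of $z^{d-1+j}$ in
\begin{equation}\label{eq:polyprod}
\Bigl(\sum_{i<3d}M_iz^i\Bigr)\Bigl(\sum_{l<d}Q_lz^{d-1-l}\Bigr).
\end{equation}
The coefficients of both factors are at most $2^{\Oh(p)}$, so $\Oh(p)$-bit approximations of them suffice. Kronecker substitution turns \eqref{eq:polyprod} into one product of an $n\times m$ and an $m\times m$ matrix with $\Oh(dp)$-bit entries. It costs $\Ot(dnm^{\omega-1}p)$. All these costs are covered by \eqref{eq:Phi} and \eqref{eq:budget}.
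\end{proof}

\subsection{Cost of one step}

\begin{proposition}[Cost of Algorithm~\ref{alg:step}]\label{prop:cost}
\emph{Setup.} Let $T$ and $p$ be as in Theorem~\ref{thm:step}, and let $T$ have $\Oh(p)$-bit entries.

\emph{Claim.} Algorithm~\ref{alg:step} can be carried out within its tolerances in
\[
\Ot\bigl(r^{\omega-1}n^\omega a^{\omega-2}p^{3-\omega}+r^4n^2p\bigr)
\]
bit operations.
\end{proposition}

\begin{proof}
Each Sylvester equation in \eqref{eq:update} is a linear system of order $r_cr_{c'}$ whose matrix and inverse have norm $2^{\Oh(a)}$. Householder's method with $\Oh(p)$ bits solves all of them in $\Ot(\sum_{c,c'}r_c^3r_{c'}^3\,p)=\Ot(r^4n^2p)$ bit operations.

If $d<r$, then $p<Cra$. The $W$-update in line~\ref{ln:dense} needs a bounded number of full products. Their cost is within the claim, because $n^\omega p\le n^\omega(Cra)^{\omega-2}p^{3-\omega}$.

Let $d\ge r$. Line~\ref{ln:gen} needs $\Oh(n^2)$ additions and roundings. Lines~\ref{ln:krylov} and~\ref{ln:thin} contain six products with dimensions $n,n,m$. The sequences in lines~\ref{ln:krylov} and~\ref{ln:apply} come from four applications of Proposition~\ref{prop:expand}, to $D$, $D^\HH$ and $\Oh(p)$-bit approximations of $\widetilde D$ and $\widetilde D^\HH$. These approximations are tame by \eqref{eq:tilde}.

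If matrices $B_j$ have $\nu$ rows and $m$ columns, then $\sum_jB_jL_j$ takes $\nu m$ calls of kernel (b). With $\nu=n$, this covers line~\ref{ln:hat} and the sums in line~\ref{ln:apply}. In line~\ref{ln:gram}, first form the $2d$ products $Z^\HH K_j$, which have dimensions $m,n,m$. The sums over $j$, for all $i$, then take $\Oh(dm^2)$ calls of kernel (b). After transposition, the sums over $i$ take $\Oh(nm)$ calls. The product $GD$ in line~\ref{ln:sylv} takes $\Oh(rn^2)$ multiplications.

Lines~\ref{ln:hat}--\ref{ln:apply} start from the exact data \eqref{eq:exact} and consist of a bounded number of these stages. Each stage is Lipschitz with constant $2^{\Oh(p)}$ within distance $2^{-p}$ of its exact arguments. Computing the stages with suitable constants $\gamma$ therefore meets the output tolerance. By \eqref{eq:budget}, the total cost is $\Ot(\Phi)$. Either $d=n$, in which case $\Phi=\Oh(r^4n^2p)$, or $d\ge p/(2Ca)$. Both cases give the claim.
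\end{proof}

\section{Total cost of refinement}\label{sec:total}

\subsection{The main estimate}

\begin{theorem}[Refinement to any precision]\label{thm:main}
\emph{Setup.} Let $A$ satisfy \eqref{eq:input}, and let the clusters have size at most $r$. Let $T_0$ be a given $2^a$-bounded triple with $\Oh(a)$-bit entries and $\err(T_0)\le2^{-Ca}$.

\emph{Claim.} There is an exact triple $T_\star$ with the same block structure and $\|T_\star-T_0\|\le2^{-3a}$. For every $b\ge a$, a deterministic algorithm returns a triple within $2^{-b}$ of $T_\star$ after $\Oh(\log(2b/a))$ steps and
\begin{equation}\label{eq:main}
\Ot\bigl(r^{\omega-1}n^\omega a^{\omega-2}b^{3-\omega}+r^4n^2b\bigr)
\end{equation}
bit operations.

\emph{Interpretation.} For bounded $r$ and $b=ka$, the cost is $\Ot(k^{3-\omega}\,n^\omega a)$ if $k\le n$. It is $\Ot(n^2b)$ if $k\ge n$, which is the size of the output up to logarithmic factors.
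\end{theorem}

\begin{proof}
Let $p_0=Ca$ and $p_{i+1}=\lceil3p_i/2\rceil$. Let $T_{i+1}$ be the output of Algorithm~\ref{alg:step} for $T_i$ and $p_i$. We show by induction that $T_i$ is $2^{a+1}$-bounded and $\err(T_i)\le2^{-p_i}$. If this holds up to index $i$, then Theorem~\ref{thm:step} gives the error bound for $T_{i+1}$, and also
\[
\|T_{i+1}-T_0\|\le\sum_{j\le i}2^{-p_j/2}\le2^{1-Ca/2}\le2^{-3a}.
\]
So the three matrices of $T_{i+1}$ have norm at most $2^{a+1}$, and its separation is at least $2^{-a}-2^{1-3a}\ge2^{-a-1}$. This completes the induction.

The sequence is Cauchy. Its limit $T_\star$ is exact by continuity, and $\|T_i-T_\star\|\le2^{1-p_i/2}$. Stop at the first $i$ with $p_i\ge2b+2$. Then $\Oh(\log(2b/a))$ steps have been executed, each with $p_j<2b+2$ and with $\Oh(p_j)$-bit input. Proposition~\ref{prop:cost} gives \eqref{eq:main}.
\end{proof}

\subsection{Simple eigenvalues}

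The saving does not depend on fast matrix multiplication. With the classical algorithm, every step has the same cubic operation count in working precision, although the number of correct digits grows geometrically.

\begin{corollary}[Operation count in working precision]\label{cor:words}
\emph{Setup.} In Theorem~\ref{thm:main}, let $r=1$ and $b=ka$ with $1\le k\le n$.

\emph{Claim.} The matrix products of the whole refinement can be done by classical multiplication with $\Oh(n^3\log2k)$ operations on $\Oh(a)$-bit integers. All other work takes $\Ot(n^2b)$ bit operations.
\end{corollary}

\begin{proof}
In every step $d\ge r$ and $p=\Oh(da)$, and the factors of all matrix products have $\Oh(p)$-bit entries. Scale them to integers and treat real and imaginary parts separately. Take $\Oh(d)$ consecutive primes larger than $4d$, and raise each to the least power exceeding $2^a$. These moduli are pairwise coprime and have $\Oh(a)$ bits. By Chinese remaindering, each matrix product splits into $\Oh(d)$ products with $\Oh(a)$-bit entries. For \eqref{eq:polyprod}, evaluate in addition at $0,\dots,4d-1$, whose differences are invertible for every modulus.

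One step thus consists of $\Oh(d^2)$ short products with dimensions $n,m,m$ and $\Oh(d)$ with dimensions $n,n,m$. Since $dm\le3n$, these take $\Oh(n^3)$ operations. The reductions, evaluations and reconstructions cost $\Ot((dnm+n^2)p)=\Ot(n^2p)$, as does the other work in Section~\ref{sec:impl}. There are $\Oh(\log2k)$ steps.
\end{proof}

For well-conditioned simple eigenvalues, known algorithms supply the starting triple.

\begin{corollary}[Diagonalization without a given start]\label{cor:scratch}
\emph{Setup.} Let $A$ satisfy \eqref{eq:input} and have spectral norm at most $1$. Assume that its $n$ eigenvalues are at least $2^{-a}$ apart and that it has an eigenvector matrix of spectral condition number at most $2^a$.

\emph{Claim.} For $b\ge a$, a randomized algorithm computes all eigenvalues and corresponding unit eigenvectors to within $2^{-b}$, with probability $1-\Oh(1/n)$, in
\[
\Ot\bigl(n^\omega a^{\Oh(1)}+n^\omega a^{\omega-2}b^{3-\omega}+n^2b\bigr)
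\]
bit operations. For $a=\Oh(\log n)$ this is $\Ot(n^\omega b^{3-\omega}+n^2b)$.
\end{corollary}

\begin{proof}
We use \cite[Corollary~1.7]{BGKS}. Given a matrix of spectral norm at most $1$ and a bound $K$ on its eigenvector condition number divided by its eigenvalue gap, that algorithm returns all eigenvalues and unit eigenvectors to within $\delta$. It succeeds with probability at least $1-1/n-12/n^2$ and uses $\Oh(n^\omega\log^2(nK/\delta))$ operations on $\Oh(\log^4(nK/\delta)\log n)$ bits.

Take $K=2^{2a}$ and $\delta=2^{-C'a}$ for a large constant $C'$. An exact matrix of unit eigenvectors has norm $\sqrt n$. The rows of its inverse have the norms of the spectral projectors, so the inverse has norm at most $\sqrt n\,2^a$. Invert the computed matrix to accuracy $\delta$ by the logarithmically stable algorithm of \cite{DDH07}, which takes $\Oh(n^\omega)$ operations on $a^{\Oh(1)}$ bits. After rounding, we have a starting triple for Theorem~\ref{thm:main} with $r=1$ and with $3a$ in place of $a$. Refine it to $b+\Oh(a)$ bits and normalize the columns, whose norms are close to $1$.
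\end{proof}

\begin{remark}
The gain in Corollary~\ref{cor:scratch} has to come from the difference between $a$ and $b$, because for $b=\Theta(a)$ the problem contains matrix multiplication. Let $X$ and $Y$ be $n\times n$ integer matrices with entries of modulus at most $2^s$, where $n\le2^s$. Put $\tau=2^{-4s-4}$ and $N=\tau\diag(1,\dots,n)$, and consider
\[
\begin{bmatrix}N&X&0\\0&I+N&Y\\0&0&2I+N\end{bmatrix}.
\]
After scaling by a power of two, this matrix satisfies the hypotheses with $a=\Oh(s)$. Normalize the eigenvector for $2+\tau l$ so that its entry $2n+l$ is $1$. Its entry $i\le n$ is
\[
\sum_j\frac{x_{ij}y_{jl}}{(1+\tau(l-j))(2+\tau(l-i))},
\]
which is within $1/16$ of $(XY)_{il}/2$. So $\Oh(s)$ bits of the eigenvectors give $XY$ by scaling and rounding.
\end{remark}

\subsection{Clustered eigenvalues}

Theorem~\ref{thm:main} returns the invariant subspaces of the clusters and the restrictions of $A$ to them. If a diagonal factor is wanted, the blocks can be re-diagonalized, as in \cite[Section~4]{Terao}. Here this is needed only once, after the last step.

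\begin{corollary}[Diagonalization in the presence of clusters]\label{cor:cluster}
\emph{Setup.} Let $A$, $T_0$ and $b$ be as in Theorem~\ref{thm:main}. The matrix $A$ need not be diagonalizable.

\emph{Claim.} An invertible $X$ and a diagonal $\Theta$ with $\|A-X\Theta X^{-1}\|\le2^{-b}$ can be computed deterministically at the cost \eqref{eq:main} plus $r^{\Oh(1)}\Ot(n^2b)$.
\end{corollary}

\begin{proof}
Compute a tame $\Oh(b)$-bit triple $(V,W,D)$ with error at most $2^{-b'}$, where $b'=b+C''a$ for a large constant $C''$. For each cluster, consider $B_c=D_c+j2^{-b'}\diag(1,\dots,r_c)$. The discriminant of its characteristic polynomial is a polynomial in $j$ of degree exactly $r_c(r_c-1)$. We can therefore find an integer $0\le j\le r^2$ for which it is nonzero.

This discriminant is a nonzero number with $\Oh(r^2b)$ bits, so the eigenvalues $\theta_i$ of $B_c$ are at least $2^{-\Oh(r^2b)}$ apart. The projectors $\prod_{l\ne i}(B_c-\theta_lI)/(\theta_i-\theta_l)$ then have norm at most $2^{\Oh(r^3b)}$. Each has trace $1$ and hence a column of norm at least $1/r$. Taking from each a column of norm at least $1/(2r)$ gives an eigenvector matrix $X_c$ with $\|X_c\|,\|X_c^{-1}\|\le2^{\Oh(r^3b)}$.

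Approximating $\Theta_c=\diag(\theta_i)$ and $X_c$ to $\Oh(r^3b)$ bits thus ensures $\|B_c-X_c\Theta_cX_c^{-1}\|\le2^{-b'}$. This takes $r^{\Oh(1)}\Ot(b)$ bit operations, since the roots of a polynomial of degree $r$, scaled into the unit disk, can be found to $\beta$ bits in $\Ot(r^2\beta)$ bit operations \cite{Pan02}. Put $\Theta=\diag(\Theta_c)$ and form $X=V\diag(X_c)$ exactly. Since $\|V\|,\|V^{-1}\|\le2^{\Oh(a)}$, we get $\|A-X\Theta X^{-1}\|\le2^{\Oh(a)-b'}\le2^{-b}$.
\end{proof}

For a defective $A$, the matrix $X$ necessarily becomes ill conditioned as $b$ grows. The block form of Theorem~\ref{thm:main} stays $2^{a+1}$-bounded for every $b$.

\section{Conclusion}\label{sec:conclusion}

For a matrix stored in low precision, a well-conditioned block diagonalization with blocks of bounded order can be refined asymptotically faster than one matrix product in the target precision can be formed with the same exponent $\omega$. The saving is a factor $\min(k,n)^{\omega-2}$ for $k$-fold precision, up to logarithms. The left-right form of the update is what makes the step short. When both bases are polynomials in $A$, the projected problem depends only on a block Hankel sequence, and that sequence can be recovered exactly from the digits already known.

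The analysis has clear limits. It needs a start with $Ca$ correct bits, where $a$ bounds both the input length and the logarithms of the condition numbers. The constant $C$ and the logarithmic factors have not been optimized, and no numerical experiments were run, so the precision at which the method becomes faster in practice is unknown. The bound gives no gain for very large clusters. The argument does not cover pencils $A-zB$, because $B^{-1}A$ need not have short entries. Whether the exponent $3-\omega$ is optimal for $1<k<n$ remains open.

\end{document}
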